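# ESTIMATION OF POLYNOMIALS OF FERMIONIC GAUSSIAN VARIABLES. LATAŁA'S INEQUALITY WITHOUT COMMUTATIVITY.

Claude

*Autonomous unpublished manuscript*

> I prove that Latała's upper bound on the moments of a Gaussian chaos remains true for anticommuting variables, in every order. On states of at most $N$ particles, a Wick polynomial of order $k$ in fermionic creation and annihilation operators has norm at most $C_k\max_P N^{|P|/2}V_P(f)$, where the $V_P(f)$ are the partition norms of its kernel. At the price of a power of $\log N$, only the blocks of even size have to be counted in the exponent of $N$. Examples show that the resulting powers of $N$ are attained. Whether the logarithm is needed remains open. The consequences include moment and tail bounds for Clifford polynomials, and a decomposition, up to this logarithmic factor, of the reduced density matrices of an arbitrary fermionic state into even clusters. The starting point is Major's diagram method, whose Main Inequality is used in the proof.

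## 1. Introduction. Formulation of the main results.

The subject of this paper is the size of polynomials of fermionic Gaussian variables, that is, of operators satisfying the canonical anticommutation relations.

The problem comes from Major's paper [13]. He wrote the moments of a $k$-fold Wiener–Itô integral as sums over diagrams, and bounded each diagram by means of some norms $V_s(f)$ of the kernel, recalled below. If $V_s(f)\le R^{s-1}$ for all $s$, his estimate shows that the $2M$-th moment is at most $(CM)^M$, as for a Gaussian variable, as long as $M\le R^{-2/(k-1)}$. He asked whether this behaviour persists up to $M\le R^{-2}$, as stated in a paper of Latała [11] whose proof he doubted. For commuting variables it does, and further proofs were given by Lehec [12] and Aden-Ali [2].

Major's argument has a feature that the sharper ones lack. It uses only the absolute values of the diagrams. Hence it also applies to anticommuting variables, whose moments are given by the same diagrams with signs. The proofs of Latała's theorem, on the other hand, fix the values of some of the variables and estimate the norm of the resulting random tensor. Anticommuting variables have no joint values that could be fixed. So these proofs do not settle Major's question for fermions, where it is a question about the spectrum of general many-body Hamiltonians. I show here that the answer is again affirmative.

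Some notation is needed. Let $f$ be a complex function of $k$ variables, each ranging over a finite set. For a partition $P$ of $[k]=\{1,\dots,k\}$ into non-empty blocks put
$$
V_P(f)=\sup\Big|\sum_{x_1,\dots,x_k}f(x_1,\dots,x_k)\prod_{S\in P}u_S(x_j,\ j\in S)\Big|, \tag{1.1}
$$
where the supremum is taken over complex functions with $\ell_2$-norm $\|u_S\|_2\le1$. Let $V_s(f)$ be the maximum of $V_P(f)$ over the partitions with $s$ blocks. Write $|P|$ for the number of blocks of $P$, and $\operatorname{ev}(P)$ for the number of its blocks of even size. Define
$$
A_N(f)=\max_PN^{|P|/2}V_P(f),\qquad B_N(f)=\max_PN^{\operatorname{ev}(P)/2}V_P(f). \tag{1.2}
$$
For $N\ge1$ we have $B_N(f)\le A_N(f)\le N^{k/2}B_N(f)$. Throughout, $C_k$ and $c_k$ denote positive constants that depend only on $k$. The commutative result is the following.

**Theorem A** (Latała [11]). *Let $f$ be a real function on $[n]^k$, and let $Z=\sum f(i_1,\dots,i_k)\xi^{(1)}_{i_1}\cdots\xi^{(k)}_{i_k}$ with independent standard normal variables $\xi_i^{(j)}$. Then*
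$$c_kA_M(f)\le(EZ^{2M})^{1/2M}\le C_kA_M(f)\quad\text{for all } M=1,2,\dots.$$

Let $\mathcal F$ be the fermionic Fock space with $n$ modes, i.e. the exterior algebra of $\mathbb C^n$. Its vacuum vector $\Omega$ and annihilation operators $a_1,\dots,a_n$ satisfy
$$a_i\Omega=0,\qquad a_ia_j+a_ja_i=0,\qquad a_ia_j^*+a_j^*a_i=\delta_{ij}.$$
For an integer $N\ge1$ let $\mathcal F_N$ be the subspace of vectors with at most $N$ particles. For $\varphi\in\mathcal F_N$ we have $\sum_i\|a_i\varphi\|^2\le N\|\varphi\|^2$.

Put $X_\pm=[n]\times\{\pm\}$, $X=X_+\cup X_-$, $\theta_{(i,+)}=a_i^*$ and $\theta_{(i,-)}=a_i$. The Wick product $:\!\theta_{x_1}\cdots\theta_{x_k}\!:$ is obtained by moving the creation operators to the left and multiplying by the sign of the permutation used. The Wick polynomial of order $k$ with kernel $f\colon X^k\to\mathbb C$ is
$$
W(f)=\sum_{x_1,\dots,x_k\in X}f(x_1,\dots,x_k):\!\theta_{x_1}\cdots\theta_{x_k}\!:\,. \tag{1.3}
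$$
It is the fermionic counterpart of a $k$-fold Wiener–Itô integral.

**Theorem about the norm of fermionic Wick polynomials.** *Let $k,n,N\ge1$. Every kernel $f\colon X^k\to\mathbb C$, $f\ne0$, and every vector $\varphi\in\mathcal F_N$ satisfy*
$$
\|W(f)\varphi\|\le C_kA_N(f)\|\varphi\|. \tag{1.4}
$$
*Moreover, with $\kappa=\frac12\lfloor\frac{k-1}2\rfloor$,*
$$
\|W(f)\varphi\|\le C_k\Big(1+\log\frac{A_N(f)}{B_N(f)}\Big)^{\kappa}B_N(f)\|\varphi\|, \tag{1.5}
$$
*and in particular*
$$
\|W(f)\varphi\|\le C_k(1+\log N)^{\kappa}B_N(f)\|\varphi\|. \tag{1.6}
$$

*Remark.* The constants do not depend on the number of modes, and the choice $N=n$ bounds the full operator norm. Inequality (1.4) is the exact analogue of the upper bound in Theorem A. Inequality (1.6) has no commutative analogue. It expresses the Pauli principle: a group of an even number of fermions can behave like a boson and contribute a factor $\sqrt N$, while an odd group cannot.

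The proof goes by induction on $k$, and the induction needs vector-valued polynomials. Let $f=(f_1,\dots,f_D)$ be a kernel with $D$ components $f_\alpha\colon X^k\to\mathbb C$. Take disjoint non-empty sets $S_1,\dots,S_s\subset[k]$, $s\ge0$, and functions $u_j$ of the variables indexed by $S_j$. Let $f[u_1,\dots,u_s]$ be obtained by multiplying $f$ by these functions and summing over their variables. It is a function of $\alpha$ and of the remaining variables. Put
$$
A_N(f)=\sup\big\{\|f[u_1,\dots,u_s]\|_2\colon\ \|u_j\|_2\le\sqrt N\text{ for all }j\big\}, \tag{1.7}
$$
where $s$ and the sets $S_j$ also vary. Define $B_N(f)$ in the same way, but allowing only sets $S_j$ of even size.

For $D=1$ these definitions agree with (1.2). In one direction, regard the remaining variables as one more block. In the other, contract all blocks of $P$, respectively its even blocks, and apply the Schwarz inequality. Finally, for $K\ge1$ put
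$$
\|f\|_{N,K}=\max\big(B_N(f),\,K^{-1}A_N(f)\big). \tag{1.8}
$$

**Vector-valued version of the theorem.** *For all $k,n,N,D\ge1$, all $K\ge1$, all kernels $f$ of order $k$ with $D$ components and all $\varphi\in\mathcal F_N$,*
$$
\Big(\sum_{\alpha=1}^D\|W(f_\alpha)\varphi\|^2\Big)^{1/2}\le C_k(1+\log K)^{\lfloor k/2\rfloor/2}\,\|f\|_{N,K}\|\varphi\|. \tag{1.9}
$$
*If $D=1$, the exponent of the logarithmic factor can be replaced by $\kappa$.*

*Reduction of the theorem to its vector-valued version.* Take $D=1$. The choice $K=1$ gives (1.4), and the choice $K=A_N(f)/B_N(f)$ gives (1.5). This ratio is at most $N^{k/2}$, which gives (1.6).

The idea of the proof is the following. After a decoupling, the components of an even polynomial become commuting operators $h_\alpha$, although they do not commute with the adjoints $h_\beta^*$. Long products of the $h_\alpha$ can therefore be estimated with the help of ordinary Gaussian variables. To return from long products to a single factor, I show that the norms of the products form an almost log-convex sequence. The error involves polynomials of order up to $2k$, but only through the *logarithm* of their bound, and this allows the induction to be closed.

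Section 2 contains consequences of the theorem and a comparison with earlier results. In Section 3 the diagram formula for anticommuting variables is recalled, and the theorem is reduced to a statement that I call the Recursive Estimate. This estimate is proved in Section 4. Section 5 discusses the sharpness of the results.

## 2. Bounds on Clifford polynomials and on reduced density matrices.

The operators $\gamma_i=a_i+a_i^*$ are self-adjoint, they anticommute, and $\gamma_i^2=1$. On the algebra they generate, the normalized trace is $\tau(Z)=\langle\Omega,Z\Omega\rangle$. Consider the polynomial
$$
Z=\sum f(i_1,\dots,i_k)\gamma_{i_1}\cdots\gamma_{i_k},
$$
where the sum runs over distinct indices $i_1,\dots,i_k\in[n]$.

**Theorem about the moments and the spectrum of Clifford polynomials.** *If $Z$ is self-adjoint, then*
$$
\tau(Z^{2M})^{1/2M}\le C_k\max_{1\le s\le k}M^{s/2}V_s(f)\quad\text{for all }M=1,2,\dots. \tag{2.1}
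$$
*For all $x>0$, the proportion of the eigenvalues of $Z$ outside $[-x,x]$ is at most*
$$
e^2\exp\Big\{-c_k\min_{1\le s\le k}\Big(\frac x{V_s(f)}\Big)^{2/s}\Big\}. \tag{2.2}
$$
*The operator norm satisfies $\|Z\|\le C_k\max_sn^{s/2}V_s(f)$.*

*Proof.* We have $Z=W(\tilde f)$ with $\tilde f((i_1,\pm),\dots,(i_k,\pm))=f(i_1,\dots,i_k)$, and $V_P(\tilde f)=2^{k/2}V_P(f)$. Also $\tau(Z^{2M})=\|Z^M\Omega\|^2$, and $Z^m\Omega\in\mathcal F_{kM}$ for $m\le M$. So (2.1) follows by applying (1.4) $M$ times.

For (2.2) let $M$ be the integer part of $\min_s(x/(eC_kV_s(f)))^{2/s}$. By the Markov inequality the proportion in question is at most $e^{-2M}$. The last statement is (1.4) with $N=n$. ∎

If $V_s(f)\le R^{s-1}$ for all $s$, then (2.1) gives $\tau(Z^{2M})\le(C_kM)^M$ for all $M\le R^{-2}$. This answers Major's question for fermions.

The next result is the dual form of (1.6). The $k$-particle reduced density matrix of a unit vector $\varphi\in\mathcal F_N$ is
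$$
\Gamma_k(i_1,\dots,i_k;j_1,\dots,j_k)=\langle\varphi,a_{j_1}^*\cdots a_{j_k}^*a_{i_k}\cdots a_{i_1}\varphi\rangle .
$$
Scalar products are antilinear in the first argument. The matrix $\Gamma_k$ is positive semidefinite. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues.

**Theorem about the structure of reduced density matrices.** *For every unit vector $\varphi\in\mathcal F_N$, the function $\Gamma_k$ equals $C_k(1+\log N)^{(k-1)/2}$ times a convex combination of products $\prod_{S\in P}u_S$. In each product, $P$ is a partition of the $2k$ variables into blocks of even size, $u_S$ depends only on the variables in $S$, and $\|u_S\|_2\le\sqrt N$.*

*If $k$ is even, then also*
$$
\lambda_1+\dots+\lambda_D\le C_k(1+\log N)^{k/2}N^{k/2-1}(N+D)\quad\text{for all }D\le n^k. \tag{2.3}
$$

*Proof.* The convex hull of these products is compact and invariant under multiplication by complex numbers of modulus one. Its support function is $B_N$, because the union of the odd blocks of a partition of $2k$ elements has even size. By (1.6), applied to polynomials of order $2k$,
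$$\Big|\sum f\,\Gamma_k\Big|\le C_k(1+\log N)^{(k-1)/2}B_N(f)\quad\text{for all }f.$$
The first statement now follows from the separation theorem.

The left-hand side of (2.3) equals $\sum_\alpha\|W(f_\alpha)\varphi\|^2$ for suitable orthonormal kernels $f_1,\dots,f_D$. Consider a contraction in the definition of $B_N(f)$. If some of the $k$ variables remain, then $s\le k/2-1$, and its squared norm is at most $N^{k/2-1}D$. If none remains, its squared norm is at most $N^{k/2}$ by Bessel's inequality. So (2.3) follows from (1.9). ∎

Major interpreted the smallness of the norms $V_s(f)$, $s\ge2$, as weak dependence. For fermions it implies that a cluster of $k$ particles behaves like a single boson or fermion, and it does so on *all* states with not too many particles.

**Corollary about composite particles.** *Let $f$ be an antisymmetric function on $[n]^k$ with $V_s(f)\le R^{s-1}$ for $1\le s\le k$, where $0<R\le1$. Put $b^*=\sum f(i_1,\dots,i_k)a_{i_1}^*\cdots a_{i_k}^*$. If $N\le R^{-2}$ and $\varphi\in\mathcal F_N$, then*
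$$
\big\|\big(bb^*-(-1)^kb^*b-k!\,V_1(f)^2\big)\varphi\big\|\le C_k\sqrt N\,R\,\|\varphi\|.
$$

*Proof.* By formula (3.3) below, the operator on the left is a linear combination of $k-1$ Wick polynomials, with coefficients depending only on $k$. Their kernels $F$ are contractions of $f$ with $\bar f$. We have $A_{R^{-2}}(f)\le R^{-1}$, so the Main Inequality of Section 4 gives $A_{R^{-2}}(F)\le1$, i.e. $V_s(F)\le R^s$. Hence $A_N(F)\le\sqrt NR$, and (1.4) applies. ∎

The earlier estimates that I know for arbitrary kernels of arbitrary order use only the norm $V_1(f)$.

The hypercontractive inequality of Carlen and Lieb [4] gives $\tau(Z^{2M})^{1/2M}\le C_kM^{k/2}V_1(f)$. This is (2.1) with every $V_s(f)$ replaced by $V_1(f)$.

Yang [16] conjectured, and Bell [3] proved, that $\lambda_1\le C_kN^{\lfloor k/2\rfloor}$. In connection with a conjecture of Carlen, Lieb and Reuvers [5], Christiansen [6] (for $k=2$) and Visconti [15] (for all $k$) showed that $\|\Gamma_k\|_2\le C_kN^{k/2}$. These results correspond to (1.6) with every $V_P(f)$ replaced by $V_1(f)$. They contain no logarithm, so in that special form they are sharper than (1.6).

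The gain comes from the other partition norms. If $k$ is even and $V_s(f)\le N^{-(s-1)/2}$ for all $s$, bounds of the above type give $N^{k/4}$ for a polynomial of order $k$, whereas (1.4) gives $\sqrt N$. Similarly, Christiansen's bound yields $\lambda_D\le CN/\sqrt D$ for $k=2$, whereas (2.3) yields $\lambda_D\le C(1+\log N)(1+N/D)$.

Quartic Clifford polynomials, in particular those with random coefficients, were bounded by Hastings and O'Donnell [9]. For independent commuting variables Theorem A has many extensions, for instance Adamczak's inequality [1] for degenerate $U$-statistics.

## 3. The diagram formula for anticommuting variables.

The polynomial $W(f)$ does not change if $f$ is antisymmetrized. The norms $A_N$ and $B_N$ do not increase under this operation, since they are invariant under permutations of the variables. So I may assume that the kernels are antisymmetric.

First the creation operators are decoupled from the annihilation operators. On the Fock space with $2n$ modes put
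$$c_{(i,+)}=a_i^*,\qquad c_{(i,-)}=a_{n+i},\qquad i\in[n].$$
Then $c_xc_y+c_yc_x=0$ and $c_x^*c_y+c_yc_x^*=\delta_{xy}$ for all $x,y\in X$. Define
$$
c(f)=\sum f(x_1,\dots,x_k)\,c_{x_1}\cdots c_{x_k}. \tag{3.1}
$$
Both $c(f)$ and $c(f)^*$ are Wick polynomials in $2n$ modes. Their kernels arise from $f$ by relabelling, conjugation, reordering of the variables and extension by zero. Hence they have the same norms $A_N$ and $B_N$ as $f$. Polynomials $c(f)$ of even order commute with each other.

Let $J$ be the isometry between the two Fock spaces induced by the map $e_i\mapsto(e_i+e_{n+i})/\sqrt2$ of the basis vectors. It preserves the number of particles, and $a_iJ=a_{n+i}J=2^{-1/2}Ja_i$. Moving the creation operators to the left in (3.1), we get
$$
W(f)=2^{k/2}J^*c(f)J. \tag{3.2}
$$
So it is enough to estimate the polynomials $c(f)$.

The diagram formula for fermions is Wick's theorem (see e.g. [7]). The product of two Wick monomials is a sum over the diagrams whose edges join some factors of the first monomial to distinct factors of the second. A diagram contributes the Wick product of the unpaired factors, multiplied by the vacuum expectations of the paired factors and by the sign of the permutation that brings the pairs together. This holds for any family satisfying the anticommutation relations, with its own vacuum and its own Wick ordering.

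For $I\in X^l$ let $f_I=f(I,\cdot)$ be the kernel of order $k-l$ obtained by fixing the first $l$ variables. There are $w_l=l!\binom kl^2$ diagrams with $l$ edges. For antisymmetric scalar kernels $f$ and $g$ of order $k$, each of them contributes the same as the diagram that joins the $l$ innermost pairs of factors.

I shall use the formula with two different vacua. If all the $c_x$ are regarded as creation operators, it gives
$$
c(g)^*c(f)=\sum_{l=0}^k(-1)^{k-l}w_l\sum_{I\in X^l}c(f_I)\,c(g_I)^*. \tag{3.3}
$$
The sign comes from exchanging two groups of $k-l$ factors. With respect to the true vacuum $\Omega$, the only non-zero expectations are those of $c_x^*c_x$ for $x\in X_+$ and of $c_xc_x^*$ for $x\in X_-$. Hence
$$
\begin{aligned}
c(g)^*c(f)&=\sum_{l=0}^kw_l\sum_{I\in X_+^l}:\!c(g_I)^*c(f_I)\!:\,,\\
c(f)c(g)^*&=\sum_{l=0}^kw_l\sum_{I\in X_-^l}:\!c(f_I)c(g_I)^*\!:\,.
\end{aligned} \tag{3.4}
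$$

Let $L_K(k,n)$ be the smallest number $L\ge1$ such that
$$\sum_\alpha\|W(f_\alpha)\varphi\|^2\le L^2\|f\|_{N,K}^2\|\varphi\|^2$$
for all $N$ and $D$, all $\varphi\in\mathcal F_N$, and all kernels of order at most $k$ in $n$ modes. This number is non-decreasing in $k$ and in $n$. Every Wick monomial has norm at most 1, and $\|f\|_2\le\|f\|_{N,K}$. So the Schwarz inequality gives
$$
L_K(0,n)=1,\qquad L_K(k,n)\le(2n)^{k/2}. \tag{3.5}
$$

**Recursive Estimate.** *There is an absolute constant $C>0$ with the following property. Let $k,n,N\ge1$ and $K\ge1$, and put $L=L_K(k-1,2n)$ and $L'=L_1(2k,2n)$. Then every kernel $f$ of order $k$ in $n$ modes with $D$ components and every $\varphi\in\mathcal F_N$ satisfy*
$$
\sum_\alpha\|W(f_\alpha)\varphi\|^2\le e^{Ck^2}L^2\log(eKL')\,\|f\|_{N,K}^2\|\varphi\|^2. \tag{3.6}
$$
*The factor $\log(eKL')$ can be omitted if $k$ is odd or if $D=1$.*

*Proof of the vector-valued version of the theorem with the help of the Recursive Estimate.* Put $t(k,n)=\log(eL_1(k,n))\ge1$. Apply (3.6) to the orders $k,k-1,\dots,1$ in turn, doubling the number of modes at each step. This gives
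$$
L_K(k,n)^2\le e^{Ck^3}\big(\log K+t(2k,2^kn)\big)^{\lfloor k/2\rfloor}. \tag{3.7}
$$
For $K=1$ it follows that
$$
t(k,n)\le(C+1)k^3+k\log t(2k,2^kn). \tag{3.8}
$$
Choose an absolute constant $C_1\ge1$ with $C_1\ge C+4+\log(8C_1)$. I claim that $t(k,n)\le C_1k^3$ for all $k$ and $n$.

Fix $k$ and $n$, and put $k_j=2^jk$, $n_0=n$, $n_{j+1}=2^{k_j}n_j$ and $t_j=t(k_j,n_j)$. Then $n_j\le2^{k_j}n$. By (3.5),
$$t_j\le1+k_j(k_j+\log 2n)\le C_1k_j^3$$
for all sufficiently large $j$. On the other hand, if $t_{j+1}\le C_1k_{j+1}^3$, then (3.8) gives
$$
t_j\le(C+1)k_j^3+k_j\log(8C_1k_j^3)\le C_1k_j^3.
$$
Backward induction on $j$ proves the claim.

Substituting the claim into (3.7) yields (1.9). For $D=1$, apply (3.6) without the logarithmic factor, and bound $L$ by (1.9) for the orders up to $k-1$. ∎

## 4. The proof of the Recursive Estimate.

In this section $x\lesssim y$ means that $x\le e^{Ck^2}y$ with an absolute constant $C$. For instance, $\sum_lw_l\lesssim1$.

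For $1\le l\le k$ let $\nabla^lf$ be the kernel of order $k-l$ whose components are the functions $f_{\alpha,I}=f_\alpha(I,\cdot)$, $\alpha\in[D]$, $I\in X^l$. The definitions show that
$$
\|f\|_{\lambda N,K}\le\lambda^{k/2}\|f\|_{N,K}\ \text{ for }\lambda\ge1,\qquad \|\nabla^lf\|_{N,K}\le\|f\|_{N,K}. \tag{4.1}
$$
A *scalar* kernel $g$ of *even* order satisfies the stronger inequality
$$
\sqrt N\,\|\nabla^lg\|_{N,K}\le\|g\|_{N,K}. \tag{4.2}
$$
Indeed, after a contraction of $\nabla^lg$, the variables of $g$ that remain, including the first $l$, form a non-empty set. This set has even size if only even sets were contracted. So it can be contracted with one more function of norm $\sqrt N$.

Two results on kernels are needed. The first is the Main Inequality of Major [13]. I include his argument, adapted to complex vector-valued kernels.

**The Main Inequality.** *Let $f$ be a kernel of order $k$ with $D$ components, and let $g$ be a scalar kernel of order $k$. For $1\le l\le k$ put $F_\alpha(x,y)=\sum_{I\in X^l}f_\alpha(I,x)g(I,y)$, where $x,y\in X^{k-l}$. Then for every real $N\ge1$,*
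$$
A_N(F)\le N^{-1}A_N(f)A_N(g).
$$

*Proof.* Regard $\alpha$ as one more variable. Then $\sqrt NA_N(f)$ is the supremum of the absolute values of the complete contractions of $f$ with functions of norm at most $\sqrt N$. The same holds for $F$. Fix such a complete contraction of $F$.

Contract with $g$ those test functions that depend only on variables from $y$, and call the result $g'$. The variables $I$ remain, so $\|g'\|_2\le N^{-1/2}A_N(g)$. Let $u_1,\dots,u_r$, $r\ge0$, be the test functions that depend on variables of both $f$ and $g$. The remaining $y$-variables split into disjoint groups $y'=(y^{(1)},\dots,y^{(r)})$, where $y^{(j)}$ belongs to $u_j$.

For fixed $y'$, the functions $g'(\cdot,y')$ and $u_j(\cdot,y^{(j)})$, together with the test functions not used so far, form a complete contraction of $f$. Its absolute value is at most
$$
\sqrt NA_N(f)\,N^{-(r+1)/2}\,\|g'(\cdot,y')\|_2\prod_{j=1}^r\|u_j(\cdot,y^{(j)})\|_2 .
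$$
By the Schwarz inequality, the sum of these numbers over $y'$ is at most $A_N(f)\|g'\|_2$. Hence $\sqrt NA_N(F)\le N^{-1/2}A_N(f)A_N(g)$. ∎

From now on $z=(z_1,\dots,z_D)$ is a vector of independent standard complex Gaussian variables with $E|z_\alpha|^2=1$, and $f^z=\sum_\alpha z_\alpha f_\alpha$. The second result is essentially Latała's estimate for Gaussian tensors [11, Theorem 2]. The short proof by a change of measure follows the idea of Aden-Ali [2]. I give it because the dependence of the constant on $k$ matters here.

**Lemma about Gaussian kernels.** *If $k\ge2$ is even and $N\ge1$, then*
$$
\big(E\|f^z\|_{N,K}^{4N}\big)^{1/4N}\le4(2k)^k\sqrt N\,\|f\|_{N,K}.
$$

*Proof.* It is enough to prove the bound with the constant $2(2k)^k$ for $A_N$ and for $B_N$ separately. Normalize the norm in question to be 1 at $f$. Fix a partition $\{S_1,\dots,S_s\}$ of $[k]$. In the case of $B_N$ only partitions into even blocks have to be considered, since $k$ is even.

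For $u=(u_1,\dots,u_s)$ write $v(u)=f[u_1,\dots,u_s]\in\mathbb C^D$ and $z\cdot v=\sum z_\alpha v_\alpha$. Let $\xi=(\xi_1,\dots,\xi_s)$ have independent standard complex Gaussian entries, independent of $z$. If $\|u_j\|_2\le\sqrt N$ for all $j$, then by multilinearity
$$
E_\xi v(u+\xi)=v(u),\qquad E_\xi\|v(u+\xi)\|_2^2=\sum_{T\subset[s]}\|f[u_j,\ j\in T]\|_2^2\le2^k .
$$
Put
$$G(\xi)=2\sqrt N\operatorname{Re}\,(z\cdot v(\xi))-N\|v(\xi)\|_2^2,\qquad U(z)=\log E_\xi e^{G(\xi)}.$$
Integrating first over $z$, we see that $Ee^U=1$. Hence $P(U>t)\le e^{-t}$, and the positive part of $U$ has $L_{4N}$-norm at most $4N$. The substitution $\xi\to u+\xi$ and Jensen's inequality give
$$
U(z)\ge E_\xi G(u+\xi)-\sum_j\|u_j\|_2^2\ge2\sqrt N\operatorname{Re}\,(z\cdot v(u))-(2^k+k)N .
$$
This holds for all admissible $u$ simultaneously. So $\sup_u|z\cdot v(u)|$ has $L_{4N}$-norm at most $\frac12(2^k+k+4)\sqrt N\le2^{k+1}\sqrt N$. Summing over the at most $k^k$ partitions finishes the proof. ∎

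*Proof of the Recursive Estimate.* By (3.2) I may work in the Fock space with $2n$ modes. Let $f$ be antisymmetric with $\|f\|_{N,K}=1$, let $\varphi\in\mathcal F_N$ be a unit vector, and put
$$h_\alpha=c(f_\alpha),\qquad T_{\alpha,I}=c(f_{\alpha,I}).$$
The quantity to be bounded is $\sum_\alpha\|h_\alpha\varphi\|^2$.

By the definition of $L$, every kernel $g$ of order $k$ and every $\psi\in\mathcal F_M$ satisfy, for $1\le l\le k$,
$$
\max\Big(\sum_{\alpha,\,I\in X^l}\|c(g_{\alpha,I})\psi\|^2,\ \sum_{\alpha,\,I\in X^l}\|c(g_{\alpha,I})^*\psi\|^2\Big)\le L^2\|\nabla^lg\|_{M,K}^2\|\psi\|^2 . \tag{4.3}
$$
The first two steps are the anticommutator argument of Bell [3] and Christiansen [6].

*Step 1. The case of odd $k$.* The term with $l=0$ in (3.3) has a negative sign. Hence
$$
h_\alpha^*h_\alpha\le h_\alpha^*h_\alpha+h_\alpha h_\alpha^*\le\sum_{l=1}^kw_l\sum_{I\in X^l}T_{\alpha,I}T_{\alpha,I}^* .
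$$
By (4.3) and (4.1), $\sum_\alpha\|h_\alpha\varphi\|^2\lesssim L^2$.

From now on $k$ is even.

*Step 2. The case $D=1$.* Let $g$ be an antisymmetric scalar kernel of order $k$. Then
$$
c(g)=\sum_{x\in X_+}c_x\,c(g_x)-\sum_{x\in X_-}c(g_x)\,c_x .
$$
For unit vectors $\psi\in\mathcal F_M$ and $\chi\in\mathcal F_{M+k}$ this gives
$$
|\langle\chi,c(g)\psi\rangle|\le\sum_{x\in X_+}\|c_x^*\chi\|\,\|c(g_x)\psi\|+\sum_{x\in X_-}\|c(g_x)^*\chi\|\,\|c_x\psi\| .
$$
The operators $c_x^*$ in the first sum and $c_x$ in the second are annihilation operators. By the Schwarz inequality and (4.3), the right-hand side is at most $2\sqrt{M+k}\,L\|\nabla^1g\|_{M+k,K}$. By (4.2) and (4.1),
$$
\|c(g)\psi\|\lesssim L\,\|g\|_{M,K}\|\psi\|\quad\text{for all }M\ge1,\ \psi\in\mathcal F_M . \tag{4.4}
$$
This settles the case $D=1$.

*Step 3. Long products.* Let $D$ be arbitrary. Put
$$
p_m=\sum_{\alpha_1,\dots,\alpha_m}\|h_{\alpha_1}\cdots h_{\alpha_m}\varphi\|^2,\qquad \Phi_m(z)=c(f^z)^m\varphi,\qquad Y=\|f^z\|_{N,K}.
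$$
Thus $p_0=1$, and we have to bound $p_1$. The $h_\alpha$ commute, so for every operator $G$ not depending on $z$,
$$
E\|G\Phi_m\|^2=m!\sum_{\alpha_1,\dots,\alpha_m}\|Gh_{\alpha_1}\cdots h_{\alpha_m}\varphi\|^2,\qquad \partial_\alpha\Phi_m=m\,h_\alpha\Phi_{m-1}, \tag{4.5}
$$
where $\partial_\alpha=\partial/\partial z_\alpha$. In particular, $E\|\Phi_m\|^2=m!\,p_m$ and $\sum_\alpha E\|\partial_\alpha\Phi_m\|^2=mE\|\Phi_m\|^2$.

For $m\le N$ all vectors $\Phi_m(z)$ belong to $\mathcal F_{(k+1)N}$. By (4.1), the norms of kernels at level $(k+1)N$ may be replaced by those at level $N$ in any inequality of the form $\lesssim$. I do this below without further mention.

By (4.4), $\|\Phi_N\|^{1/N}\lesssim LY$. The Lemma about Gaussian kernels and the inequality $N!\ge(N/e)^N$ now give
$$
p_N^{1/N}\lesssim L^2 . \tag{4.6}
$$

I shall also need the bound
$$
E\big(Y^2\|\Phi_m\|^2\big)\lesssim N\,E\|\Phi_m\|^2\quad\text{for }m\le N. \tag{4.7}
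$$
To see it, assume that $\Phi_m\ne0$, and consider the probability density $q=\|\Phi_m\|^2/E\|\Phi_m\|^2$. Gaussian hypercontractivity (see e.g. [10]) states that $EQ^4\le9^m(EQ^2)^2$ for a real polynomial $Q$ of degree $m$. Together with Minkowski's inequality it gives $Eq^2\le9^m$. Hence
$$
E(Y^2q)\le\big(E(Y^{2N}q)\big)^{1/N}\le(EY^{4N})^{1/2N}(Eq^2)^{1/2N}\lesssim N .
$$

*Step 4. Approximate log-convexity of the sequence $p_m$.* Put $H=\sum_\alpha h_\alpha^*h_\alpha$ and $\Delta_{\beta\alpha}=h_\alpha^*h_\beta-h_\beta h_\alpha^*$. Since $h_\alpha h_\beta=h_\beta h_\alpha$, every vector $\psi$ satisfies
$$
\sum_{\alpha,\beta}\|h_\alpha h_\beta\psi\|^2=\sum_{\alpha,\beta}\langle h_\beta\psi,h_\alpha^*h_\beta h_\alpha\psi\rangle=\|H\psi\|^2+\sum_{\alpha,\beta}\langle h_\beta\psi,\Delta_{\beta\alpha}h_\alpha\psi\rangle .
$$
Let $1\le m\le N$ be such that $p_m>0$. Substitute $\psi=\Phi_{m-1}(z)$, take expectations, and divide by $(m-1)!$. By (4.5) the left-hand side becomes $p_{m+1}$. We have $E\langle\Phi_{m-1},H\Phi_{m-1}\rangle=(m-1)!\,p_m$, so by the Schwarz inequality the first term on the right becomes at least $p_m^2/p_{m-1}$. By (4.5) the last term becomes $\varepsilon_mp_m/m$, where
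$$
\varepsilon_m=\frac{1}{E\|\Phi_m\|^2}\sum_{\alpha,\beta}E\langle\partial_\beta\Phi_m,\Delta_{\beta\alpha}\partial_\alpha\Phi_m\rangle .
$$
Therefore
$$
\frac{p_m}{p_{m-1}}\le\frac{p_{m+1}}{p_m}+\frac{|\varepsilon_m|}m . \tag{4.8}
$$

I shall bound $\varepsilon_m$ in two ways. Both use the inequality
$$
E\Big\|\sum_\alpha G_\alpha\partial_\alpha\Phi_m\Big\|^2\le E\Big\|\sum_\alpha\bar z_\alpha G_\alpha\Phi_m\Big\|^2, \tag{4.9}
$$
valid for all operators $G_\alpha$ not depending on $z$. Indeed, Gaussian integration by parts gives $E\langle\Psi,\bar z_\alpha G_\alpha\Phi_m\rangle=E\langle\Psi,G_\alpha\partial_\alpha\Phi_m\rangle$ for every holomorphic vector-valued polynomial $\Psi$. So the function on the left of (4.9) is an orthogonal projection of the function on the right.

*Step 5. A bound on $\varepsilon_m$ by means of lower orders.* By (3.3),
$$\Delta_{\beta\alpha}=\sum_{l=1}^k(-1)^lw_l\sum_{I\in X^l}T_{\beta,I}T_{\alpha,I}^*.$$
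Also $\sum_\alpha\bar z_\alpha T_{\alpha,I}^*=c(f^z_I)^*$. Apply (4.9), and then (4.3) and (4.2) to the scalar kernel $f^z$ with fixed $z$. We get
$$
\begin{aligned}
|\varepsilon_m|\,E\|\Phi_m\|^2&\le\sum_{l=1}^kw_l\sum_{I\in X^l}E\Big\|\sum_\alpha T_{\alpha,I}^*\partial_\alpha\Phi_m\Big\|^2\\
&\le\sum_{l=1}^kw_l\,E\sum_{I\in X^l}\|c(f_I^z)^*\Phi_m\|^2\lesssim\frac{L^2}N\,E\big(Y^2\|\Phi_m\|^2\big).
\end{aligned}
$$
By (4.7),
$$
|\varepsilon_m|\lesssim L^2 . \tag{4.10}
$$

*Step 6. A bound on $\varepsilon_m$ by means of higher orders.* We have $\sum_\alpha\bar z_\alpha\Delta_{\beta\alpha}=[c(f^z)^*,h_\beta]$. The Schwarz inequality and (4.9) give
$$
|\varepsilon_m|\,E\|\Phi_m\|^2\le\big(mE\|\Phi_m\|^2\big)^{1/2}\Big(E\sum_\beta\big\|[c(f^z)^*,h_\beta]\Phi_m\big\|^2\Big)^{1/2}. \tag{4.11}
$$
Fix $z$, and expand the commutator by (3.4). The two terms with $l=0$ cancel, because $k$ is even. There remain $2k$ Wick polynomials in $2n$ modes, of orders less than $2k$, with coefficients $\pm w_l$. Up to relabelling and reordering of the variables, their kernels are
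$$
F_\beta(x,y)=\sum_{I\in X_\pm^l}f_\beta(I,x)\,\overline{f^z(I,y)},\qquad1\le l\le k .
$$
Restricting $I$ to $X_\pm^l$ means multiplying $\overline{f^z}$ by indicator functions of single variables. This does not increase its partition norms. By the Main Inequality,
$$A_N(F)\le N^{-1}A_N(f)A_N(f^z)\le K^2Y/N.$$
Since $\|F\|_{N,1}=A_N(F)$, the definition of $L'$ gives
$$
\sum_\beta\big\|[c(f^z)^*,h_\beta]\Phi_m\big\|^2\lesssim(K^2L')^2N^{-2}\,Y^2\|\Phi_m\|^2 .
$$
Together with (4.7) and (4.11) this yields
$$
|\varepsilon_m|\lesssim K^2L'\sqrt{m/N}. \tag{4.12}
$$

*Step 7. Conclusion.* There is an index $0\le m_0\le N-1$ with $p_{m_0}>0$ and $p_{m_0+1}/p_{m_0}\lesssim L^2$. If $p_N>0$, this follows from (4.6), because $p_N$ is the product of $N$ such ratios. If $p_N=0$, take the last index with $p_{m_0}>0$.

Sum (4.8) over $1\le m\le m_0$. Put $m_1=N/(K^2L')^2$, and use (4.12) for $m\le m_1$ and (4.10) for $m>m_1$. Then
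$$
p_1\lesssim L^2+\frac{K^2L'}{\sqrt N}\sum_{1\le m\le m_1}\frac1{\sqrt m}+L^2\sum_{m_1<m\le N}\frac1m\le L^2+2+L^2\big(1+2\log(K^2L')\big).
$$
Hence $p_1\lesssim L^2\log(eKL')$. The Recursive Estimate is proved, and with it all the results of Sections 1 and 2. ∎

## 5. On the sharpness of the estimates.

If two odd blocks of a partition $P$ are merged, then $\operatorname{ev}(P)$ increases and $V_P(f)$ does not decrease. So only the partitions with at most one odd block matter in $B_N(f)$. I show that for each of them the power of $N$ in (1.6) is the right one.

Fix such a partition $P_0$, and let $Q\ge2N$. Take $kQ$ modes $(j,q)$, $j\in[k]$, $q\in[Q]$, and put
$$
b_S^*=Q^{-1/2}\sum_{q=1}^Q\prod_{j\in S}a_{j,q}^*\quad\text{for }S\in P_0 .
$$
Then $\prod_Sb_S^*=\pm W(f)$, where $f$ is the product of the normalized diagonal kernels of the blocks. We have $V_{P_0}(f)=1$. A strictly coarser partition also has norm 1, but it has fewer even blocks. A partition that splits a block of $P_0$ has norm at most $Q^{-1/2}$. Thus, for large $Q$, the term of $P_0$ in $B_N(f)$ equals $N^{\operatorname{ev}(P_0)/2}$, and every other term is smaller by a factor of at least $\sqrt N$.

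Let $m=\lfloor N/k\rfloor$ and $\varphi=\prod_{|S|\text{ even}}(b_S^*)^m\Omega\in\mathcal F_N$. For an even block, $\|(b_S^*)^m\Omega\|^2=Q^{-m}m!^2\binom Qm$. Therefore
$$
\frac{\|W(f)\varphi\|^2}{\|\varphi\|^2}=\Big((m+1)\Big(1-\frac mQ\Big)\Big)^{\operatorname{ev}(P_0)}\ge\Big(\frac N{2k}\Big)^{\operatorname{ev}(P_0)}.
$$
So the exponent belonging to $P_0$ cannot be lowered.

Inequality (2.1) also contains the upper bound of Theorem A. Replace each variable $\xi_i^{(j)}$ by $Q^{-1/2}\sum_{q\le Q}\sqrt{-1}\,\gamma_{j,i,q}\gamma'_{j,i,q}$, using distinct Clifford generators. The summands commute, and under $\tau$ they are independent random signs. The new kernel has order $2k$. A partition that keeps each pair of variables together has the same norm as the corresponding partition of $f$. Every other partition has norm at most $Q^{-1/2}V_1(f)$. It remains to let $Q\to\infty$.

By the lower bound in Theorem A, inequality (2.1) can be reversed for these kernels, up to a constant depending only on $k$, once $Q$ is large enough. For general kernels it cannot be reversed, because a mode holds only one particle. For example, $\sqrt{-1}\,\gamma_1\gamma_2$ has norm 1, while the right-hand side of (2.1) grows with $M$. A two-sided estimate for all kernels would have to include one for all Rademacher polynomials, where already the linear case requires different norms [8], [14].

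I do not know whether the logarithmic factor in (1.5) and (1.6) can be omitted. It comes from the range $m_1<m\le N$ in Step 7. This range is long when $A_N(f)$ is much larger than $B_N(f)$, because the Main Inequality holds for $A_N$ but not for $B_N$. For $k\le2$ the factor is absent, and by (1.5) it is bounded whenever $A_N(f)/B_N(f)$ is bounded.
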